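# Wasserstein Generative Learning with Finite-Precision Generators: Exact Minimizers Do Not Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generator can be trained by attaching one noise vector to each of $n$ observations and minimizing the Wasserstein distance between the generated and observed pairs. Liu, Zhou, Jiao and Huang (2021) studied this estimator for ReLU generators with order $n$ weights. With real weights, the objective then has global minimizers that ignore the predictor. We ask what happens when the weights come from a fixed finite set. If the data have a bounded density, we prove that every global minimizer is consistent, for all network sizes from order $n$ up to $n$ times any power of $\log n$. For smooth positive densities of large enough dimension $D$, and sizes of at least $n\log^2n$ in this range, every minimizer attains the rate $n^{-1/D}$. Uniform convergence fails throughout the range, and no penalty is used. The proofs show that a generator which overfits has wasted part of its storage, so another generator of the same size has strictly smaller training loss.

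**Keywords:** Conditional distribution; Generative learning; Quantized networks; Overfitting; Rate–distortion theory.

## 1 Introduction

A generative model for a response $Y\in\mathbb R^q$ given a predictor $X\in\mathbb R^d$ is a map $G$ for which $(X,G(\eta,X))$ has nearly the law of $(X,Y)$, where $\eta$ is independent noise. Liu et al. (2021) estimate $G$ by matching the points $(X_i,G(\eta_i,X_i))$ to the points $(X_i,Y_i)$ in Wasserstein distance. They state the rate $n^{-1/(d+q)}$ for networks of width $W$ and depth $L$ with $W^2L\asymp n$.

This bound cannot hold for every minimizer. Their proof constructs a network that sends each $\eta_i$ to $Y_i$ and ignores $X_i$. That network has zero loss, yet its output is independent of $X$. It uses arbitrary real weights. In this paper, we ask whether the estimator is consistent when its weights have finite precision.

Existing analyses of this objective keep the generator class small. Song et al. (2023) bound an empirical process uniformly over generators with polynomially fewer than $n$ weights. Assuming a Hölder true generator, they obtain a rate whose exponent is at most $1/(2d+2q+4)$. In the unconditional problem, a large generator can be controlled by drawing more noise (Huang et al., 2022), but this does not supply more predictors. Minimax results for other conditional estimators appear in Tamano and Imaizumi (2026) and Park et al. (2026).

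The closest work in spirit concerns binary classification. Manoj and Srebro (2023) and Harel et al. (2024) show that the shortest program, or smallest threshold network, interpolating randomly flipped labels reproduces the flip rate on new inputs. Nakkiran and Bansal (2020) observed such behavior empirically. Those theorems select a smallest model among exact interpolators. Here the architecture is fixed, the loss never reaches zero, and the loss is a matching cost that does not separate over observations.

Our contributions are as follows. First, every finite-precision minimizer is consistent under a bounded density assumption, at the size used by Liu et al. and well beyond it. Second, for smooth densities and slightly larger networks, every minimizer converges at a polynomial rate, which is $n^{-1/(d+q)}$ in high dimension. Third, the same classes contain inconsistent generators with very small loss, so the conclusions come from optimality itself. We know of no earlier valid consistency theorem for this objective with order $n$ or more weights.

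Section 2 defines the estimator, and Section 3 states the results. Section 4 describes how our constructions are implemented as networks. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Method

### 2.1 The paired-noise objective

Let $d,q\ge1$ and $D=d+q$. The observations $(X_i,Y_i)$, $i\le n$, are i.i.d. with law $P$ on $[0,1]^D$. The noise vectors $\eta_i$ are i.i.d. uniform on $[0,1]^m$ and independent of the data. Write $\mathcal W_1$ for the Wasserstein distance with ground norm $\|\cdot\|_1$.

For a generator $G$, let $P_G$ be the law of $(X,G(\eta,X))$ and put $G_i=G(\eta_i,X_i)$. Let $P_n$ and $P_{n,G}$ be the empirical measures of the $(X_i,Y_i)$ and the $(X_i,G_i)$. With all 1-Lipschitz functions as discriminators, the objective of Liu et al. is
$$
\mathcal L_n(G)=\mathcal W_1(P_{n,G},P_n)=\min_\sigma\frac1n\sum_{i=1}^n\big(\|X_i-X_{\sigma(i)}\|_1+\|G_i-Y_{\sigma(i)}\|_1\big),
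$$
where $\sigma$ ranges over permutations.

### 2.2 Finite-precision generators

Fix a finite set $\mathcal A\subset\mathbb R$ containing $\{-1,0,\frac12,1\}$, such as the numbers of a floating-point format. Let $\mathcal G=\mathcal G(W,L)$ be the class of fully connected ReLU networks with $L$ hidden layers of width $W$, all weights and biases in $\mathcal A$, and output clipped to $[0,1]^q$. Inputs and arithmetic are exact. Define
$$
\widehat{\mathcal G}=\operatorname*{argmin}_{G\in\mathcal G}\mathcal L_n(G),\qquad S=W^2L\log|\mathcal A|.
$$
The number $S$ measures storage in natural units. Counting parameters gives
$$
\log|\mathcal G|\le S+O(WL).\tag{2.1}
$$

## 3 Non-asymptotic error analysis

**Assumption 1.** $P$ has a density $p\le M$.

**Assumption 2.** For constants $\gamma>0$ and $b\ge1$,
$$
\min(W,L)\ge n^\gamma,\qquad n/b\le W^2L\le n(\log n)^b.
$$

Throughout, $n\ge3$, and $C$ denotes constants depending only on $d,q,m,\mathcal A$ and the constants in the assumptions. The notation $\tilde O$ hides a factor $C(\log n)^C$. A *dyadic* number is an integer power of two.

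### 3.1 An error bound for every minimizer

Let $h$ be the dyadic number in $(1/(2\log n),1/\log n]$, and let $\mathcal Q$ be the partition of $[0,1]^D$ into cubes of side $h$. Let $p^0$ be the average of $p$ on each cube, and put $\omega_n=\|p-p^0\|_{L^1}$. Then $\omega_n\to0$ for every density $p$.

**Theorem 3.1.** Under Assumptions 1 and 2,
$$
\mathbb E\max_{G\in\widehat{\mathcal G}}\mathcal W_1(P_G,P)\le C\big\{(\log n)^{-1/(28D^2)}+\omega_n^{1/6}\big\}.
$$

Joint Wasserstein error does not bound conditional Wasserstein error (Chemseddine et al., 2024). A small perturbation of the predictor closes this gap. Let $\tilde P_{G,x}$ be the law of $G(\eta,\tilde x)$, where $\tilde x$ is uniform on the dyadic cube of side $h$ containing $x$.

**Corollary 3.2.** Under Assumptions 1 and 2, the bound of Theorem 3.1 also holds for
$$
\mathbb E\max_{G\in\widehat{\mathcal G}}\int\mathcal W_1(\tilde P_{G,x},P_{Y\mid X=x})\,dP_X(x).
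$$

### 3.2 Recovering the rate $n^{-1/(d+q)}$

**Assumption 3.** The density $p$ lies in a fixed ball of the Hölder space $C^\alpha([0,1]^D)$, where $\alpha>0$, and $p\ge1/M$.

**Theorem 3.3.** Suppose that Assumptions 1–3 hold, $D\ge3$ and $W^2L\ge n\log^2n$. Then
$$
\mathbb E\max_{G\in\widehat{\mathcal G}}\mathcal W_1(P_G,P)\le Cn^{-1/D}+\tilde O\big(n^{-\alpha/(2\alpha+D)}+n^{-\gamma/10}\big).
$$
If $\alpha>D/(D-2)$ and $D>10/\gamma$, the right side is at most $Cn^{-1/(d+q)}$.

For example, the last conclusion holds when $W=L$, $\alpha=2$ and $d+q\ge31$.

### 3.3 Failure of uniform convergence

**Proposition 3.4.** Under Assumptions 1 and 2, the following statements hold with probability tending to one.

(a) Allow real weights, and suppose $n\le(W-q-1)\lfloor\frac{W-q-1}{6q}\rfloor\lfloor\frac L2\rfloor$. Then some generator with zero loss ignores $x$.

(b) Suppose $W^2L\ge n\log^3n$, and fix $K$. Then some $G\in\mathcal G$ ignores $x$ and has $\mathcal L_n(G)\le n^{-K}$.

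(c) Fix $\varepsilon\in(0,1]$, and suppose $W^2(L-L')\ge\varepsilon n$. Then every network in $\mathcal G(W-1,L')$ agrees on the training inputs with some $G\in\mathcal G$ satisfying $\mathcal W_1(P_G,P)\ge c$, where $c=c(\varepsilon,M)>0$.

Product measures form a closed set, so the generators in (a) and (b) are inconsistent whenever $X$ and $Y$ are dependent. Part (a), which is the construction of Liu et al., shows that Theorem 3.1 fails for real weights. Parts (b) and (c) show that finite precision and small loss together are still insufficient.

## 4 Implementation

We describe the competing generators used in the proofs as programs. Put $\nu=\lfloor n^{\gamma/5}\rfloor$. A *lookup program* reads $\tilde O(1)$ leading binary digits of $(\eta,x)$, performs $\tilde O(1)$ steps, and returns the digits of a point of $[0,1]^q$. Each step does one of the following:

- It applies a Boolean circuit with $\tilde O(\nu^4)$ gates to the bits obtained so far.
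- It reads a window of $\tilde O(\nu)$ consecutive bits from a table, at a computed position.

Each table is used in only one step. The *cost* of the program is $\log 2$ times the total number of table bits. For example, binary search in $R\le n$ records of $f=\tilde O(1)$ bits costs $O(Rf\log n)$, using one copy of the list per comparison.

**Lemma 4.1.** Under Assumption 2, for large $n$, there is a set $\mathcal N$ of inputs of Lebesgue measure at most $n^{-3}$ with the following property. Every lookup program of cost $\ell\le S$ is computed outside $\mathcal N$ by a network with weights in $\mathcal A$, width $W$ and depth at most
$$
\frac{\ell+\tilde O(n/\nu)}{W^2\log|\mathcal A|}.
$$
The network can also pass on its inputs unchanged.

We need this lemma because its leading constant matches (2.1). Harel et al. (2024) prove a storage bound with sharp leading constant for threshold networks, and Ou et al. (2024) study the memory efficiency of quantized ReLU networks. Digit extraction by networks is standard (Bartlett et al., 2019).

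## 5 Discussion

We have shown that finite-precision weights make every minimizer of the paired-noise objective consistent, at sizes where the generator class is able to overfit.

The results concern exact minimizers with an ideal discriminator and exact arithmetic. They do not describe gradient training. The rate in Theorem 3.3 is the one stated by Liu et al., and we do not claim that it is minimax for smooth densities. At $W^2L\asymp n$ we obtain only a logarithmic rate, because our proof tabulates a mixture whose size grows rapidly with the block size. Whether a polynomial rate holds there remains open.

Some randomness in the response is necessary. If $Y\equiv(\frac12,\dots,\frac12)$, a constant network has zero loss, and the construction for Proposition 3.4(c) turns it into an inconsistent exact minimizer.

# Appendices

## A Outline of the error analysis

We treat a generator as a lossy code for the sample. For a fixed generator, the training outputs differ from their population law by $\delta$ with probability at most about $e^{-n\delta^2/2}$. A union bound then shows that a generator with this discrepancy achieves a fit that needs only $S-n\delta^2/4$ units of storage. We rebuild an equally good fit at that cost, and spend the savings on correcting a few outputs. The loss strictly decreases, so the generator was not a minimizer.

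The principle that efficient codes have constrained empirical statistics is familiar from information theory (Weissman and Ordentlich, 2005). The difficulty here is that the storage needed for a given matching cost must be compared to within $o(n)$, without a formula for it. We divide the matching into small blocks. When the observations are isolated at the scale of the loss, we count matchings directly. Otherwise we use the first-order condition for a log-optimal mixture, following Bell and Cover (1988) and Kontoyiannis (2000).

## B Supporting lemmas and proofs

We may assume that $n$ is large. Put $u=\log\log n$. The *identifier* of an input consists of the first $\lceil3\log_2n\rceil$ digits of its first noise coordinate. With probability $1-O(1/n)$, the training inputs have distinct identifiers and avoid $\mathcal N$. All constructions below are made on this event.

### B.1 Storing tables and outputs

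**Proof of Lemma 4.1.** A nonnegative value can be copied, halved, or doubled by copying and adding. The maps $(x+y-1)_+$ and $(1-x)_+$ compute AND and NOT. Thus a circuit with $g$ gates takes width and depth $O(g)$, and a number can be assembled from its digits.

For $j=\lceil4\log_2n\rceil$, the value $(1-2^j(1-2x)_+)_+$ is the first digit of $x\in[0,1)$, unless $\frac12-2^{-j-1}<x<\frac12$. Iterating the measure-preserving map $x\mapsto2x\bmod1$ extracts $\tilde O(1)$ digits of every coordinate outside a set $\mathcal N$ of measure at most $n^{-3}$.

To implement a lookup, let $T=\tilde O(\nu^2)$ be dyadic and at least $\nu$ times the window length. Reserve $\tilde O(\nu^4)$ *control* neurons in each layer, leaving $W'$ *memory* neurons, with $W'$ a multiple of $T$. The table is stored in the $W'\times W'$ matrices joining consecutive memory layers. A *page* consists of $T$ entries of a column whose row indices share all but their last $\log_2T$ digits. It holds $\lfloor T\log_2|\mathcal A|\rfloor$ bits. Consecutive pages repeat one window length of the table, so every window lies within a page.

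Choose dyadic numbers $C_0>\max_{a\in\mathcal A}|a|$ and $\Gamma=2C_0^2T$. In addition to its input from the previous memory layer, memory neuron $i$ receives $o-\sum_f g_{f,i_f}$. Here $i_f$ is digit $f$ of $i$, and $o,g_{f,0},g_{f,1}$ are control values. To read a page in column $j$ of the matrix $A$ joining layers $l$ and $l+1$, set these values as follows.

- For layer $l$, take $o=1$ and $g_{f,v}=\Gamma\mathbf 1\{v\ne j_f\}$.
- For layer $l+1$, take $o=C_0$. Take $g_{f,v}=\Gamma$ if $v$ contradicts a digit $f$ shared by the rows of the page, and $g_{f,v}=0$ otherwise.
- For all other layers, take $o=0$ and every $g_{f,v}=\Gamma$.

Memory layer $l$ then equals the $j$th unit vector. Layer $l+1$ equals $A_{ij}+C_0$ on the page and zero elsewhere. All other memory layers vanish, since their input from the preceding memory layer is at most $\Gamma$. The control values for each layer are computed from the address by a subnetwork of size $\tilde O(1)$ placed just before it.

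Use $T$ control neurons to accumulate, over all layers, the memory activations in each residue class modulo $T$. After subtracting the known unit from layer $l$, they hold the page shifted by $C_0$. Comparisons with fixed binary fractions separating the elements of $\mathcal A+C_0$ identify its symbols. A circuit with $\tilde O(T^2)$ gates converts them to bits and selects the window.

Each matrix stores at least $(1-\tilde O(1/\nu))W^2\log|\mathcal A|$ units of the table. All other operations use $\tilde O(\nu^4)$ layers, and $\nu^4W^2\le W^2L/\nu=\tilde O(n/\nu)$. ∎

The next lemma replaces random choices by stored seeds. This device is also used by Manoj and Srebro (2023) and Harel et al. (2024).

**Lemma B.1 (Seeds).** For $j\le N\le n$, let $U_j$ be a set of $\tilde O(\nu)$ names, each of $O(\log n)$ bits. Let $E_j$ be a set of assignments of strings of length $\tilde O(1)$ to these names. Suppose a uniform assignment lies in $E_j$ with probability at least $\beta_j\ge\beta\ge2^{-\tilde O(\nu)}$. Then there is a lookup subroutine which maps each pair $(j,\text{name})$ to a string, realizes an element of every $E_j$, and costs at most
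$$
\sum_j\log(1/\beta_j)+CN\log\log(n/\beta)+C\log n.
$$

*Proof.* Let $H$ be a uniform polynomial of degree less than $2\max_j|U_j|$ over a sufficiently large binary field, with elements of $\tilde O(\nu)$ bits. It can be evaluated with $\tilde O(\nu^3)$ gates. The seed $k$ assigns to each name the leading bits of $H(k,\text{name})$.

For fixed $j$, the successes of the seeds $1,\dots,k^*=\lceil n^2/\beta\rceil$ are pairwise independent. By Chebyshev's inequality, the first $k$ seeds all fail with probability at most $1/(k\beta_j)$. Hence every $j$ has a successful seed with probability at least $1-1/n$.

Let $k_j$ be the first successful seed, or $k^*$ if there is none. Then $\mathbb P(k_j\beta_j>e^x)\le2e^{-x}$ for $x\ge0$. By Markov's inequality, $\sum_j\log_+(k_j\beta_j)\le4N$ with probability at least $1/2$. Fix $H$ with both properties.

Store the seeds in a self-delimiting code using $\log_2k+O(\log\log(k+2))$ bits for $k$. Add one pointer for every $\lceil\log n\rceil$ seeds. Two lookups then recover $k_j$. ∎

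**Lemma B.2 (Routing).** Let $\rho\ge2^{-\tilde O(1)}$ be dyadic, and let $a_i$ be the dyadic cube of side $\rho$ containing $X_i$. Give each $i$ a label $y_i$ from a set of size at most $2\rho^{-q}$. There is a permutation $\phi$ with $a_{\phi(i)}=a_i$, and a lookup subroutine returning $y_i$ on training input $\phi(i)$, with the following cost.

(a) If the pairs $(a_i,y_i)$ whose label differs from a fixed default take at most $R$ values, the cost is $O(R\log n\log(n/\rho))$.

(b) If all the pairs take at most $R$ values, $R\ge n/\log n$ and $\rho^{-D}=\tilde O(n)$, the cost is $O(Ru)$. This holds for all labelings outside an event of probability $O(1/\log n)$.

*Proof.* Sort the inputs by cube and then by identifier. Sort the pairs lexicographically, with multiplicity, and assign them to the inputs in order. Each distinct pair occupies a run of inputs. For (a), store the endpoints and label of each nondefault run, and use binary search.

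For (b), shorten the identifier so that the number of possible keys (cube, shortened identifier) is of order $n\log^4n$. An input shares its key with another with probability $O(\log^{-4}n)$. By Markov's inequality, at most $n/\log^3n$ inputs do so, outside the stated event. Handle these by binary search on full identifiers, at cost $O(n/\log n)$.

For each run, store its pair and the key of its first input. Every remaining input belongs to the last run whose stored key does not exceed its own. Both stored sequences are nondecreasing and have range $\tilde O(n)$. By concavity, self-delimiting codes for their successive differences take $O(R\log(2+\tilde O(n)/R))=O(Ru)$ bits.

Finally, store full values and a pointer after every $\lceil\log^3n\rceil$ runs. A binary search among these, at cost $O(n/\log n)$, and one further lookup determine the run. ∎

### B.2 Blocks and a regularity event

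Let $r,t_0,t_1$ be the largest dyadic numbers not exceeding
$$
n^{-1/D},\qquad(\log n)^{1/(28D^2)},\qquad(\log n)^{2b+6},
$$
respectively. Put $s_0=\exp\{-(\log n)^{b+2}\}$. A *scale* is a dyadic $s\in[s_0,rt_0]$, so there are $\tilde O(1)$ scales.

At scale $s$, set $t=t_1$ if $s\le r/t_1^8$, and $t=t_0$ otherwise. *Cells* are dyadic cubes of side $\rho=s/t^4$. *Blocks* are products of dyadic cubes of side $h_x$ in $x$ and $h_y$ in $y$, chosen as follows.

- **Case I:** $s>r/t_0^8$. Take $h_x=h_y=rt^{12d+3}$.
- **Case II:** $s\le r/t_0^8$ and $\rho^{-d}h^{-q}\le n/t^3$. Take $h_x=st^6$, and the smallest dyadic $h_y$ with $\rho^{-d}h_y^{-q}\le n/t^3$.
- **Case III:** all other scales. Take $h_y=1$, and the smallest dyadic $h_x\ge st^6$ with $h_x^{-d}\le n/t^3$.

In Case I, $\rho>r/t^{12}$, so a block has at most $t^{(12d+15)D}\le\sqrt{\log n}$ cells. In Case II, $s\le r/t^8$, so $h_y^q\ge s^{-d}/n\ge s^qt^{8D}$. In Case III, $ns^d=\tilde O(1)$, so $t=t_1$. In every case, the number $N$ of blocks and their sides therefore satisfy
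$$
\min(h_x,h_y)\ge st^6,\qquad h_x\le h,\qquad nh_x^dh_y^q=\tilde O(1),\qquad N\le Cn/t^3.\tag{B.1}
$$
In Cases I and II we also have
$$
h_y\le h,\qquad N(h_x/\rho)^d=\rho^{-d}h_y^{-q}\le Cn/t^3.\tag{B.2}
$$

Call an observation *irregular* if it is within $3st^3$ of the boundary of its block or of its cube in $\mathcal Q$. In Cases II and III, also call it irregular if another observation in its block has a response within $5st^3$ of its own.

**Lemma B.3.** There is an event $\Omega$ of probability at least $1-C/t_0$ on which the following hold.

1. The identifiers are distinct, the inputs avoid $\mathcal N$, and Lemma B.2(b) applies for every dyadic $\rho\in[r/t_1^9,rt_0]$.
2. Every dyadic cube $U\subset[0,1]^d$ contains at most $Cn\operatorname{vol}(U)+\log^2n$ predictors. Every occupied $Q\in\mathcal Q$ has $P(Q)\ge n^{-2}$.
3. At every scale, each block contains at most $k_0=\tilde O(1)$ observations, and at most $Cn/t^3$ observations are irregular.
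4. $s_0\le\min_{\mathcal G}\mathcal L_n\le Cru$.

*Proof.* Item 1 involves $O(u)$ values of $\rho$. Item 2 and the block counts follow from Chernoff and union bounds. So does the count of observations near boundaries, since each is near a boundary with probability $O(t^{-3})$, by (B.1).

An observation is irregular of the second kind with probability at most $Cnh_x^d(st^3)^q$. In Case II this is at most $Cns^Dt^{6D}$, whose sum over dyadic $s\le r/t^8$ is $O(t^{-4})$. In Case III it is $\tilde O(n^{-q/d})$. Markov's inequality gives item 3 with total failure probability $O(1/t_0)$.

If $\mathcal L_n(G)\le s_0$, every $Y_j$ lies within $ns_0$ of some $G_i$. Comparing with uniformly distributed data, this has probability at most $M^n\{n(2ns_0)^q\}^n$. The sum over $\mathcal G$ is at most $e^{-n}$.

For the upper bound, apply Lemma B.2(b) with a dyadic side of order $ru$, labeling $i$ by the cube containing $Y_i$. Output a corner of the returned cube. Each cube of $[0,1]^D$ then contains equally many generated and observed points, so the loss is $O(ru)$. We may take $R=Cn/u^2$. The cost is thus $o(n)$, and Lemma 4.1 places this generator in $\mathcal G$. ∎

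### B.3 Improving and encoding a matching

For any vector $g$ of $n$ outputs, define $\mathcal L_n(g)$ by the formula of Section 2.1.

**Lemma B.4.** On $\Omega$, let $\mathcal L_n(g)\le rt_0$ and $\varepsilon\in\{t_0^{-3},t_1^{-3}\}$. By changing at most $C\varepsilon n$ outputs, one can obtain $g'$ with $\mathcal L_n(g')\le(1-\varepsilon/2)\mathcal L_n(g)$.

*Proof.* View an optimal permutation as a set of edges $i\to\sigma(i)$. Whenever we modify an edge, we set the output at its source equal to the response at its new target. Only its predictor cost then remains.

Suppose $d\ge2$. Keep cycles with at most $2\varepsilon n$ edges as single pieces. Cut longer cycles into paths with between $\varepsilon n/2$ and $2\varepsilon n$ edges. Each such path costs at least $2d$. Indeed, a curve of length at most $2d$ meets $O(n^{1/d})$ dyadic cubes of side comparable to $n^{-1/d}$, and so visits only $\tilde O(\sqrt n)$ predictors.

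Replace a cycle by fixed points. Replace a path by one edge between its endpoints, of cost at most $d$, and make its interior vertices fixed points. Either operation at least halves the cost of the piece. Apply it to pieces in decreasing order of average cost until they contain at least $\varepsilon n$ edges. They contain at most $3\varepsilon n$ edges and carry at least a fraction $\varepsilon$ of the cost.

Suppose $d=1$. The predictor cost is the integral over $x$ of the number of edges crossing $x$. Some dyadic interval $U$ of length $\varepsilon$ carries at least a fraction $\varepsilon$ of this integral. An edge meeting $U$ has an endpoint in $U$ or has length at least $\varepsilon$. There are therefore at most $C\varepsilon n+nrt_0/\varepsilon\le C'\varepsilon n$ such edges.

Rematch their sources and targets in increasing order. The number of these edges crossing a point becomes the absolute value of their net flow there. This does not exceed its former value. It vanishes on $U$, because a permutation has zero net flow. Finally, remove the $\lceil\varepsilon n\rceil$ largest remaining response costs. Both parts of the loss have now fallen by a fraction at least $\varepsilon$. ∎

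Fix a scale. A *scheme* $\Sigma$ consists of two sets $I,J\subset\{1,\dots,n\}$ of size at most $C_1n/t^3$, and an integer $\theta_B\in[0,2k_0t^7]$ for each block $B$. Here $C_1$ is a sufficiently large constant. There are at most $\exp(Cnu/t^3)$ schemes.

Given $G$ and $\Sigma$, list the generated points in $B$ with indices outside $I$, and the observations in $B$ with indices outside $J$. Write their cells as $(a_l,v_l)$ and $(a'_l,z_l)$, in integer coordinates relative to the corner of $B$. Sort each list by its predictor cell, breaking ties by index.

If both lists have length $k\le k_0$, call $w=(k,a,a',\theta_B)$ the *task* of $B$. Say that $v$ *fits* $z$ for $w$ if some permutation $\tau$ satisfies
$$
\max_l\|v_l-z_{\tau(l)}\|_1\le2t^7,\qquad
\sum_l\big(\|a_l-a'_{\tau(l)}\|_1+\|v_l-z_{\tau(l)}\|_1\big)\le\theta_B.
$$
The scheme is *valid* for $G$ if every block has a task and its $v$ fits its $z$. In Cases II and III we also require that the $\ell_1$ balls of radius $2t^7$ about the $z_l$ be disjoint, and that each lie within the block and within one cube of $\mathcal Q$.

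Let $\mathbb P^0$, $\mathbb E^0$ and $P_G^0$ refer to data with density $p^0$. Measure overfitting by
$$
\Delta(G)=\sum_{Q\in\mathcal Q}|P_{n,G}(Q)-P^0_G(Q)|.
$$
Hoeffding's inequality, applied to all unions of cubes, gives
$$
\mathbb P^0\{\Delta(G)>\delta\}\le2^{|\mathcal Q|}e^{-n\delta^2/2}.\tag{B.3}
$$

**Lemma B.5.** At each scale there are numbers $\beta_B=\beta_B(w,z)$ and a sampling circuit with $n^{o(1)}$ gates with the following properties. The circuit computes a cell $v'_l$ from $B$, $a_l$, a random string shared by the block, and a separate random string for point $l$. These strings have length $\tilde O(1)$.

(a) On $\Omega$, for every valid scheme and every block, $v'$ fits $z$ with probability at least $\beta_B/2\ge2^{-\tilde O(1)}$.

(b) Put $\ell(G,\Sigma)=\sum_B\log(1/\beta_B)$. For fixed $G$ and $\Sigma$,
$$
\mathbb E^0\big[e^{\ell(G,\Sigma)}\mathbf 1\{\Sigma\text{ valid},\ \Delta(G)>\delta\}\big]\le\exp(Cnu/t^3-n\delta^2/2).
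$$

*Proof.* **Case I.** Let $\mathcal Z$ be the set of response cell positions in a block. A *profile* $\lambda$ assigns a law $\lambda(\cdot\mid a)$ on $\mathcal Z$ to each predictor cell position $a$. Let $R_0\asymp\log^2n$ be dyadic. Let $\Lambda$ be the set of profiles whose entries are positive multiples of $1/R_0$. Then $|\Lambda|\le R_0^{\sqrt{\log n}}=n^{o(1)}$.

Every profile satisfies $\lambda\le(1+C/\log n)\bar\lambda$ for some $\bar\lambda\in\Lambda$. To see this, start from the entries $(\lfloor(R_0-|\mathcal Z|)\lambda\rfloor+1)/R_0$ and add any missing mass.

Let $f_\lambda(w,z)$ be the probability that independent $v_l\sim\lambda(\cdot\mid a_l)$ fit $z$. Call $(w,z)$ feasible if some $v$ fits $z$. Then $f_\lambda(w,z)\ge R_0^{-k_0}$ for all $\lambda\in\Lambda$. Choose a probability vector $\pi$ on $\Lambda$ maximizing
$$
\sum_{(w,z)\text{ feasible}}|\mathcal Z|^{-k}\log\beta(w,z),
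\qquad\beta(w,z)=\sum_\lambda\pi(\lambda)f_\lambda(w,z).
$$
This choice does not depend on the data. Let $\mathcal T$ be the set of all tasks. Differentiating toward the point mass at any $\lambda\in\Lambda$ gives
$$
\sum_{(w,z)\text{ feasible}}|\mathcal Z|^{-k}\frac{f_\lambda(w,z)}{\beta(w,z)}\le|\mathcal T|.\tag{B.4}
$$
Sorted lists are determined by their counts, so $\log|\mathcal T|\le Cu(h_x/\rho)^d$.

Round $\pi$ to a probability vector $\pi'\ge\pi/2$ with a dyadic denominator at most $4|\Lambda|$. The circuit draws $\lambda\sim\pi'$ from the shared string, and then draws each $v'_l$ from $\lambda(\cdot\mid a_l)$. This proves (a).

For (b), condition on the predictor cell, the observation's block and the generated point's block, for every $i$. These determine the index lists, the tasks and $\Delta(G)$. Under $\mathbb P^0$, given its predictor cell and its own block, an observation has $X_i$ uniform on that cell and $Y_i$ uniform on the response cube of the block. Moreover, $Y_i$ is then independent of $(X_i,\eta_i)$.

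After the full conditioning, all the $z_l$ and $v_l$ are therefore independent, within and across blocks. The $z_l$ are uniform, and the $v_l$ follow a profile depending only on $G$ and $B$. By (B.4), the conditional expectation of $\mathbf 1\{v\text{ fits }z\}/\beta_B$ is at most $(1+C/\log n)^k|\mathcal T|$. By (B.2), the product over blocks is at most $\exp(Cnu/t^3)$. Now apply (B.3).

**Cases II and III.** Let $\mu_B$ be the law of the response cell given the block, under $p^0$. Let $V(w)$ count the pairs $(\tau,\xi)$, with $\tau$ a permutation and $\xi\in(\mathbb Z^q)^k$, such that
$$
\max_l\|\xi_l\|_1\le2t^7,\qquad\sum_l\big(\|a_l-a'_{\tau(l)}\|_1+\|\xi_l\|_1\big)\le\theta_B.
$$
Set $\beta_B=V(w)\prod_l\mu_B(z_l)$.

For a valid scheme, the map $(\tau,\xi)\mapsto(z_{\tau(l)}+\xi_l)_l$ is injective, and $\mu_B$ is constant on each of the disjoint balls. Independent draws from $\mu_B$ thus fit $z$ with probability $\beta_B$.

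In Case II, $\mu_B$ is uniform. In Case III it is a histogram with $\tilde O(1)$ bins, depending only on the predictor cube of side $h$. Round its bin probabilities to $O(\log n)$ digits, keeping each at least $1-1/n$ times its value. Together with item 2 of Lemma B.3, this proves (a).

For (b), condition on all $X_i,\eta_i$ and on the blocks of the observations. This fixes $\Delta(G)$, the tasks and every $v$. Since $h_x\le h$, the $z_l$ are independent with laws $\mu_B$. A given $v$ fits at most $V(w)$ vectors $z$. Hence $\mathbf 1\{v\text{ fits }z\}/\beta_B$ has conditional expectation at most one. Multiply over blocks and apply (B.3). ∎

### B.4 Proofs of the theorems

**Proof of Theorem 3.1.** Put $\delta=\max(1/t_0,\omega_n^{1/6})$.

*Step 1: overfitting wastes storage.* Let $\mathcal B$ be the event that, at some scale, some $G\in\mathcal G$ has a valid scheme with
$$
\Delta(G)>\delta,\qquad\ell(G,\Sigma)>S-n\delta^2/4.
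$$
Apply Markov's inequality to Lemma B.5(b), and sum over scales, schemes and networks. By (2.1), and because $u/t_0^3=o(\delta^2)$, we get $\mathbb P^0(\mathcal B)\le e^{-n\delta^2/8}$.

The function $x\log x$ is $\frac12$-Hölder on $[0,M]$, so
$$
\mathrm{KL}(p\,\|\,p^0)=\int(p\log p-p^0\log p^0)\le C\omega_n^{1/2}.
$$
The data-processing inequality for relative entropy now gives
$$
\mathbb P(\mathcal B)\le\frac{n\,\mathrm{KL}(p\,\|\,p^0)+\log2}{n\delta^2/8}\le C\delta.
$$

*Step 2: a minimizer cannot overfit.* Work on $\Omega\setminus\mathcal B$, and suppose $G\in\widehat{\mathcal G}$ has $\Delta(G)>\delta$. By Lemma B.3 there is a scale with $s/2<\mathcal L_n(G)\le s$. Apply Lemma B.4 to the outputs of $G$, with $\varepsilon=t^{-3}$. Let $g'$ be the result, and let $\sigma$ be an optimal matching for $g'$.

Let $I$ contain each $i$ whose output was changed, whose matched pair has length exceeding $st^3$, or whose partner $\sigma(i)$ is irregular. Then $|I|\le C_1n/t^3$. Put $J=\sigma(I)$.

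Every remaining pair lies within one block, and its two cells are at integer distance at most $t^7+D\le2t^7$. Let $\theta_B$ be the sum of these distances in $B$. Since the remaining observations are regular, this scheme is valid for $G$. As $\mathcal B$ does not occur,
$$
\ell(G,\Sigma)\le S-n\delta^2/4.
$$

We now build a program. Label $i\in I$ by the response cell of $g'_i$. Label $i\notin I$ by the response cube of its block, which in Case III is the default label. By (B.2), there are at most $Cn/t^3$ distinct pairs to store. Apply Lemma B.2(b) if $t=t_0$, and Lemma B.2(a) if $t=t_1$. In both cases, routing costs at most $Cn/t^{5/2}$.

An input receiving a cell label returns the corner of that cell. The other training inputs routed to $B$ have exactly the predictor cells $a_1,\dots,a_k$. They run the circuit of Lemma B.5 and return the corner of the resulting cell. Their strings come from Lemma B.1, using their identifiers as names and one extra name for the shared string. We can thus make the new outputs fit $z$ in every block. The total cost is at most
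$$
\ell(G,\Sigma)+CNu+C\log n+Cn/t^{5/2}\le S-n/(8t_0^2).
$$
By Lemma 4.1, some $G'\in\mathcal G$ agrees with this program on the training inputs.

Match input $\phi(i)$ to observation $\sigma(i)$ for $i\in I$, and use the fitting permutations within blocks. Measured between cell corners, this matching costs no more than $\sigma$ does for $g'$. Passing to corners changes the length of a pair by at most $D\rho$. Therefore
$$
\mathcal L_n(G')\le\mathcal L_n(g')+2D\rho\le\Big(1-\frac1{2t^3}+\frac{4D}{t^4}\Big)\mathcal L_n(G)<\mathcal L_n(G).
$$
This is a contradiction. Hence every minimizer has $\Delta(G)\le\delta$ on $\Omega\setminus\mathcal B$.

*Step 3: conclusion.* Define
$$
\Xi=\max_{G\in\widehat{\mathcal G}}\sum_{Q\in\mathcal Q}|P_G^0(Q)-P(Q)|\le2.
$$
On $\Omega$, an optimal matching for a minimizer has at most $Cnu\sqrt r$ pairs longer than $\sqrt r$. The expected number of observations within $\sqrt r$ of a boundary of $\mathcal Q$ is at most $Cn\sqrt r/h$. Every other pair lies within one cube. Also,
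$$
\mathbb E\sum_Q|P_n(Q)-P(Q)|\le\sqrt{|\mathcal Q|/n}.
$$
Combining these facts with Steps 1 and 2 gives $\mathbb E\,\Xi\le C\delta$.

The total variation distance between $P_G$ and $P_G^0$ is at most $\omega_n$. Thus every minimizer satisfies $\mathcal W_1(P_G,P)\le D(h+\Xi+\omega_n)$, which proves the theorem. ∎

**Proof of Corollary 3.2.** Write the cubes of $\mathcal Q$ as $U\times V$, and let $U(x)$ be the predictor cube containing $x$. For $x\in U$, we have $P_G^0(U\times V)=P_X(U)\tilde P_{G,x}(V)$. Also,
$$
\int\sum_V\big|P(Y\in V\mid X\in U(x))-P_{Y\mid X=x}(V)\big|\,dP_X(x)\le\|p_X-p^0_X\|_{L^1}+\omega_n\le2\omega_n.
$$
The integrated conditional error of every minimizer is therefore at most $q(h+\Xi+2\omega_n)$. Take expectations. ∎

**Proof of Theorem 3.3.** Put
$$
\varepsilon=n^{-\alpha/(2\alpha+D)},\qquad\zeta=(\log n)^{C_2}(\varepsilon+\nu^{-1/2}),\qquad F=-\sum_i\log p(Y_i\mid X_i),
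$$
where $C_2$ is a sufficiently large constant. We have $|F|\le Cn$. Define the random number $s$ by
$$
(2es/q)^{nq}=\exp(F-S+n\zeta^2).\tag{B.5}
$$
Then $\log(1/s)\asymp S/n$. In particular, $s\le n^{-7}$ and $\log(1/s)=\tilde O(1)$.

*Step 1: a sampler.* On each dyadic cube of side comparable to $\varepsilon^{1/\alpha}$, store a Taylor polynomial of $p$ with coefficients rounded to $O(\log n)$ digits. Evaluate it after truncating its argument to a dyadic grid of mesh comparable to $n^{-3}$. The resulting function $\tilde p$ is constant on the cubes of this grid and satisfies $\|\tilde p-p\|_\infty\le C\varepsilon$. Its table has $\tilde O(n\varepsilon^2)$ bits.

Put $K(y\mid x)=\tilde p(x,y)/\int\tilde p(x,y')\,dy'$. Run $\lceil\log^2n\rceil$ trials of rejection sampling with uniform proposals, each using its own copy of the table. Each trial accepts with probability bounded below. This gives a subroutine of cost $\tilde O(n\varepsilon^2)$ which returns, to accuracy $s/n^2$, a draw from a law dominating $(1-1/n)K(\cdot\mid x)$.

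The variables $\log\{p(Y_i\mid X_i)/K(Y_i\mid X_i)\}$ are $O(\varepsilon)$ and have mean $O(\varepsilon^2)$. With probability $1-O(1/n)$, the following therefore hold:

- Their sum is at most $Cn\varepsilon^2$, by Hoeffding's inequality.
- Every $Y_i$ is farther than $n^{-5}$ from the boundaries of the grid.
- Any two predictors are more than $n^{-3}$ apart.

*Step 2: the minimum loss is at most $s$.* Use leading noise digits to divide the inputs into order $n/\nu$ groups. With probability $1-O(1/n)$, each group has at most $C\nu$ inputs. For a group of size $k\ge1$, require its outputs to satisfy $\sum_i\|g_i-Y_i\|_1\le ks$. By Stirling's formula, this ball has volume
$$
\frac{(2ks)^{kq}}{(kq)!}\ge\frac{(2es/q)^{kq}}{e\sqrt{kq}}.
$$
The product of the densities $K(\cdot\mid X_i)$ is constant on the ball. Allowing for rounding and failed rejection sampling, independent runs of the sampler meet the requirement with probability at least
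$$
\frac{(2es/q)^{kq}}{2e\sqrt{kq}}\prod_iK(Y_i\mid X_i).
$$
Lemma B.1 gives a program meeting it in every group. By (B.5), the cost is at most
$$
F-nq\log(2es/q)+\tilde O(n\varepsilon^2+n/\nu)=S-n\zeta^2+\tilde O(n\varepsilon^2+n/\nu).
$$
For large $C_2$, Lemma 4.1 places this program in $\mathcal G$. Every minimizer therefore has a matching of total cost at most $ns<n^{-3}$. Such a matching must be the identity, so
$$
\sum_i\|G_i-Y_i\|_1\le ns\qquad\text{for all }G\in\widehat{\mathcal G}.\tag{B.6}
$$

*Step 3: no overfitting generator satisfies this inequality.* Fix $G\in\mathcal G$ and condition on all $X_i,\eta_i$. On $\{\lceil F\rceil=j\}$, the conditional density of the responses is at most $e^{1-j}$. An $\ell_1$ ball of radius $ns$ in $\mathbb R^{nq}$ has volume at most $(2es/q)^{nq}$. By (B.5), the inequality in (B.6) then confines the responses to a fixed ball of volume at most $e^{j-S+n\zeta^2}$. There are $O(n)$ possible values of $j$, so this inequality has conditional probability at most $Cne^{-S+n\zeta^2}$.

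For any law on $[0,1]^D$ with $D\ge3$, the empirical measure of $n$ independent draws has expected $\mathcal W_1$ error at most $Cn^{-1/D}$ (Fournier and Guillin, 2015, Theorem 1). McDiarmid's inequality consequently gives
$$
\mathbb P\{\mathcal W_1(P_{n,G},P_G)>Cn^{-1/D}+2D\zeta\}\le e^{-8n\zeta^2}.
$$
This event depends only on the $X_i$ and $\eta_i$, so the two probability bounds multiply. By (2.1), $|\mathcal G|\le e^{S+n\zeta^2}$. The probability that both events occur for some $G$ is thus at most $Cne^{-6n\zeta^2}\le1/n$.

It follows that, with probability $1-O(1/n)$, every minimizer satisfies
$$
\mathcal W_1(P_G,P)\le Cn^{-1/D}+2D\zeta+s+\mathcal W_1(P_n,P).
$$
Since $\mathcal W_1\le D$, taking expectations completes the proof. ∎

**Proof of Proposition 3.4.** (a) Under the stated size condition, real-weight networks represent every continuous piecewise linear map $\mathbb R\to\mathbb R^q$ that has $n$ breakpoints and is constant on the two unbounded pieces (Yang et al., 2021; Liu et al., 2021, Lemma C.2). Interpolate the responses as a function of the first noise coordinate.

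(b) Store each identifier with $O(\log n)$ digits of its response. Binary search costs $O(n\log^2n)$ and does not read $x$. Apply Lemma 4.1.

(c) Divide the range of the first noise coordinate into dyadic intervals of length in $(1/(4n),1/(2n)]$. With probability tending to one, at least $\varepsilon n/4$ of the first $\lfloor\varepsilon n\rfloor$ intervals contain no training noise. A table marking them costs at most $\varepsilon n\log2$, while the $L-L'$ spare layers have storage at least $\varepsilon n\log4$.

By Lemma 4.1, we can compute the mark, carry it alongside the given network, and subtract it from each clipped output coordinate before the final clipping. The training outputs are unchanged. On new inputs the output is zero with probability at least $\varepsilon/16-o(1)$. However, $P\{\|Y\|_1\le\varepsilon/(32M)\}\le\varepsilon/32$. The Wasserstein error is therefore bounded below by a positive constant. ∎
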